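# Lot Sizing with Multiscale Piecewise Concave Production Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Koca, Yaman and Aktürk proved that lot sizing with piecewise concave production costs is polynomially solvable when the breakpoints are fixed in number and common to all periods. We weaken both hypotheses. The production costs may have infinitely many breakpoints, which may change over time, provided that the costs are piecewise concave at a fixed number of nested scales. At each scale, the breakpoints must be integer combinations of a fixed number of values, with polynomially bounded coefficients, modulo the next scale.

For example, take concave holding costs and piecewise concave production costs with $m$ common breakpoints, and add per-batch charges for $k$ batch sizes, each dividing the next. For fixed $k$ and $m$, our dynamic program solves an $n$-period instance with $O(n^{(k+1)(m+2)}\log^{k+1}n)$ operations, regardless of the magnitudes of the demands and batches. It remains polynomial when each period uses its own polynomially bounded multiples of the batch sizes. If holding costs are linear and there is no backlogging, each period may also use a second source with an arbitrary convex piecewise linear cost. We give NP-hardness results that limit further extensions.

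**Keywords:** lot sizing; piecewise concave production cost; batch ordering; truckload costs; dynamic programming.

## 1 Introduction

A lot-sizing problem asks when and how much to produce so that known demands over $n$ periods are met at least production and holding cost (Wagner and Whitin, 1958). Discounts, minimum order quantities, capacities and subcontracting all lead to production costs that are concave between consecutive breakpoints. Following Koca et al. (2014), we call the resulting problem LS-PC. It is NP-hard in general (Florian et al., 1980).

Koca et al. (2014) solve LS-PC with concave holding costs in $O(n^{2m+3})$ time when all periods share a fixed number $m$ of breakpoints. They build on Florian and Klein (1971) and Swoveland (1975). Ou (2017) obtains $O(n^{m+2}\log n)$ time for piecewise linear production costs. Papadopoulos (2026) treats concave pieces in $O(n^{m+2}\alpha(n))$ deterministic time, where $\alpha$ is the inverse Ackermann function, or in $O(n^{m+2})$ expected time. Mehiri et al. (2026) enlarge the polynomial class: they allow time-varying production bounds of bounded additive dimension, such as capacities given by a polynomial in the period index.

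All these algorithms enumerate sums of breakpoints, and they are polynomial because there are few such sums. This fails for a very common cost structure. If goods are paid for by the truck, every multiple of the truck size is a breakpoint. The number of relevant sums is then at least the total demand divided by the truck size, which can be exponential in the length of the input.

Batch costs have therefore been studied separately, starting with Lippman (1969). Li et al. (2004) and Hwang (2010) give polynomial algorithms for uncapacitated problems with one batch size. Van Vyve (2007) allows time-varying limits on the number of batches under linear costs, a model that we do not cover. Akbalik and Rapine (2012) combine one batch size with a constant capacity, and Jaruphongsa et al. (2005) consider several replenishment modes, both under restrictions on the costs. Akbalik and Rapine (2013) show that time-dependent batch sizes make the problem NP-hard. We know of no published polynomial algorithm that combines batch costs with any fixed number of breakpoints, or that handles several batch sizes under general concave costs.

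We prove polynomial solvability for a class of costs that contains the class of Koca et al. (2014) as its lowest level. A cost in this class is concave between its finest breakpoints. Between coarser breakpoints, it needs to be concave only along the multiples of a batch size. The class allows any fixed number of nested batch sizes, such as cases, pallets and trucks, together with a fixed number of arbitrary breakpoints. Batch sizes and breakpoints may vary over time within polynomially bounded integer combinations. Holding costs may be stepwise and may include backlogging and time-varying inventory bounds. The improvement is in the range of solvable instances: on the original class, our running time is within a logarithmic factor of that of Papadopoulos (2026).

Several ingredients are known. Exchanging a full batch between two periods is a classical argument (Lippman, 1969; Li et al., 2004). Dynamic programming over cumulative production levels appears in Kırca (1990), and generating breakpoints from a few values follows Mehiri et al. (2026). Li et al. (2004) and Papadopoulos (2026) use Monge matrix searching. Our contribution is to carry out the exchange at all scales on a single optimal solution. Each scale locates the cumulative production only approximately, and only modulo the next scale, but together the scales leave polynomially many candidates.

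Section 2 defines the class and derives the structure of optimal solutions. Section 3 presents the algorithm and the main theorem. Section 4 adds a convex second source under linear holding costs, Section 5 gives the hardness results, and Section 6 concludes.

## 2 Problem definition and properties of optimal solutions

Let $d_t$ be the demand and $x_t$ the production in period $t$. Put $D_t=d_1+\dots+d_t$ and $X_t=x_1+\dots+x_t$, with $D_0=X_0=0$. The stock at the end of period $t$ is $s_t=X_t-D_t$. The problem is

$$
\min_{X\in\mathbb R^n}\; c(X)=\sum_{t=1}^n\big[p_t(X_t-X_{t-1})+h_t(X_t-D_t)\big]. \tag{1}
$$

The functions $p_t,h_t:\mathbb R\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, and infinite values express constraints. We always have $p_t(x)=\infty$ for $x<0$. Backlogging is excluded by setting $h_t(s)=\infty$ for $s<0$.

We assume throughout that (1) has an optimal solution of finite cost. An arithmetic operation, a comparison, a rounding to an integer or a cost evaluation counts as one operation.

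We call a lower semicontinuous function *piecewise concave* if, on each open interval between consecutive breakpoints, it is either finite and concave or identically infinite. We need the following weaker notion.

**Definition 2.1** Let $w\ge0$ and $E\subseteq\mathbb R$. A *step* of $w$ is a positive multiple of $w$ if $w>0$, and any positive number if $w=0$. A function $f$ is *$w$-concave off $E$* if

$$
f(x-\delta)+f(x+\delta)\le 2f(x)
$$

for every $x$ and every step $\delta$ of $w$ such that $[x-\delta,x+\delta]\cap E=\emptyset$.

A piecewise concave function is $w$-concave off its breakpoints for every $w$. A function of period $w$ is $w$-concave off the empty set. A sum of functions that are $w$-concave off $E$ has the same property.

An instance comes with the following data.

- There are *scales* $0=W_0<W_1<\dots<W_k$, where $W_{i+1}/W_i$ is an integer for $1\le i<k$. We put $L_i=W_{i+1}\mathbb Z$ for $i<k$ and $L_k=\{0\}$.
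- There are real *generators* $b^1,\dots,b^m$ and an integer $Z\ge1$. We write
$$G(R)=\Big\{\sum_{r=1}^m z_rb^r:\ z_r\in\mathbb Z,\ |z_r|\le R\Big\}.$$
- There is a nonempty finite set $A_t\subset\mathbb R$ for each period. We put $K=1+\sum_t|A_t|$.

We assume the following for every period $t$ and every $i=0,\dots,k$.

**(A1)** For some $z_{ti}\in\{1,\dots,Z\}$, the function $p_t$ is $z_{ti}W_i$-concave off $G(Z)+L_i$.

**(A2)** The function $h_t$ is $W_i$-concave off $A_t+L_i$.

The model of Koca et al. (2014) is the case $k=0$, $Z=1$, $A_t=\{0\}$, with the breakpoints as generators. For general $k$, the main example is

$$
p_t=q_t+\phi_{t1}+\dots+\phi_{tk}. \tag{2}
$$

Here $q_t$ is piecewise concave with breakpoints in $G(Z)$. The term $\phi_{ti}$ is piecewise concave with breakpoints in $G(Z)+W_i\mathbb Z$, and it is periodic with a period $w_{ti}$ that is a multiple of $W_i$. We require $\prod_i (w_{ti}/W_i)\le Z$.

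To verify (A1) for (2), take $z_{ti}=\prod_{1\le r\le i}(w_{tr}/W_r)$. Then $z_{ti}W_i$ is a period of $\phi_{t1},\dots,\phi_{ti}$, and all breakpoints of the remaining terms lie in $G(Z)+L_i$.

A charge $f\lceil x/w\rceil$ with $f\ge0$ is a linear function plus such a periodic term. The same holds for a tariff with a flat rate per full truck and a capped unit rate for the remainder. Batch ordering corresponds to a periodic term that is zero on $w\mathbb Z$ and infinite elsewhere. Assumption (A1) also covers costs such as $g(\lceil x/w\rceil)$ with $g$ concave and nondecreasing, which model discounts on the number of trucks.

The set of optimal solutions of (1) is closed and lies in $\mathbb R^n_+$. Hence some optimal solution minimizes $\sum_tX_t$ over this set. We call such a solution *canonical*.

We now define fractional periods and regeneration points at each scale. Let $\Delta_i=Z^2W_i$, so that $\Delta_0=0$.

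- Period $t$ is *fractional at scale $i$* if $\operatorname{dist}(x_t,\,G(Z)+L_i)>\Delta_i$.
- An index $j\in\{0,\dots,n\}$ is a *regeneration point at scale $i$* if $j=0$ or $\operatorname{dist}(s_j,\,A_j+L_i)\le\Delta_i$.

The sets in these definitions are closed, so the distances are attained. The next theorem extends the fractional period property of Swoveland (1975), and the property of the last interval in Koca et al. (2014), to all scales simultaneously.

**Theorem 2.1** *Consider a canonical solution and a scale $i$. Let $u$ be a fractional period at scale $i$, and let $v$ be the next one, with $v=n+1$ if there is none. Then some $j$ with $u\le j<v$ is a regeneration point at scale $i$.*

**Proof.** Suppose not. Then $x_u$, and $x_v$ if $v\le n$, are at distance more than $\Delta_i$ from $G(Z)+L_i$. Each $s_j$ with $u\le j<v$ is at distance more than $\Delta_i$ from $A_j+L_i$.

If $i=0$, choose $\delta>0$ smaller than all these distances. If $i\ge1$, choose $\delta=z_{ui}z_{vi}W_i$, with $z_{n+1,i}=1$. Then $\delta\le\Delta_i$, so $\delta$ is again smaller than all the distances. In both cases $\delta$ is a step of each of $z_{ui}W_i$, $z_{vi}W_i$ and $W_i$.

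Obtain $X^+$ and $X^-$ from $X$ by adding $\delta$ to, or subtracting $\delta$ from, $X_u,\dots,X_{v-1}$. This changes $x_u$ and $s_u,\dots,s_{v-1}$ by $\pm\delta$, changes $x_v$ by $\mp\delta$ if $v\le n$, and changes nothing else. Applying (A1) and (A2) to the affected terms gives

$$
c(X^+)+c(X^-)\le2c(X).
$$

Since $X$ is optimal, both $X^+$ and $X^-$ are optimal. But $X^-$ has a smaller coordinate sum than $X$, a contradiction. $\square$

The step $\delta$ has to suit only two production costs. This is why time-varying batch sizes do no harm, even though the least common multiple of all the $z_{ti}$ may be exponential in $Z$.

Define

$$
\mathcal A=\{0\}\cup\bigcup_{j=1}^n(D_j+A_j),\qquad C=\mathcal A+G(nZ).
$$

Then $|C|\le K(2nZ+1)^m$.

**Theorem 2.2** *In a canonical solution, $\operatorname{dist}(X_t,\,C+L_i)\le(n+1)\Delta_i$ for every period $t$ and every scale $i$.*

**Proof.** Fix $t$ and $i$. All terms below refer to scale $i$.

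If none of the periods $1,\dots,t$ is fractional, put $j=0$. Otherwise let $u\le t$ be the last fractional period among them, and take $v>t$ and $j$ from Theorem 2.1. Let $J=\{j+1,\dots,t\}$ if $j\le t$, and $J=\{t+1,\dots,j\}$ if $j>t$. No period of $J$ is fractional, and

$$
X_t=X_j\pm\sum_{r\in J}x_r .
$$

The level $X_j$ is within $\Delta_i$ of $\mathcal A+L_i$. Each of the at most $n$ quantities $x_r$ is within $\Delta_i$ of $G(Z)+L_i$. The claim follows because $L_i$ is a group and any signed sum of at most $n$ elements of $G(Z)$ lies in $G(nZ)$. $\square$

## 3 Dynamic programming algorithm

We first turn Theorem 2.2 into a polynomial list of cumulative production levels, and then optimize over this list.

### 3.1 Candidate production levels

Scale $0$ gives the possible residues of $X_t$ modulo $W_1$, and scale $k$ gives its approximate magnitude. Different scales may use different regeneration points, so we combine them one at a time. Put $\Omega_0=C$, and for $i=1,\dots,k$ put

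$$
\Omega_i=\big\{y\in\Omega_{i-1}+W_i\mathbb Z:\ \operatorname{dist}(y,C)\le(n+1)\Delta_i\big\}.
$$

Let $\Omega=\Omega_k$ and

$$
N=\big[K(2nZ+1)^m\big]^{k+1}\big[2(n+1)Z^2+1\big]^{k}. \tag{3}
$$

**Lemma 3.1** *In a canonical solution, $X_t\in\Omega$ for every $t$. Moreover $|\Omega|\le N$, and for fixed $k$ and $m$ the set $\Omega$ can be listed in sorted order with $O(N\log N)$ operations.*

**Proof.** We show by induction that $X_t\in\Omega_i+L_i$. For $i=0$ this is Theorem 2.2, because $\Delta_0=0$.

Let $i\ge1$ and assume $X_t\in\Omega_{i-1}+W_i\mathbb Z$. By Theorem 2.2 there is $a\in L_i$ such that $X_t-a$ is within $(n+1)\Delta_i$ of $C$. The scales are nested, so $a\in W_i\mathbb Z$. Hence $X_t-a\in\Omega_{i-1}+W_i\mathbb Z$, and therefore $X_t-a\in\Omega_i$. For $i=k$ we have $L_k=\{0\}$, which gives $X_t\in\Omega$.

For $\omega\in\Omega_{i-1}$ and $\gamma\in C$, at most $2(n+1)Z^2+1$ points of $\omega+W_i\mathbb Z$ lie within $(n+1)Z^2W_i$ of $\gamma$. One rounding operation finds the first of them. Thus

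$$
|\Omega_i|\le|\Omega_{i-1}|\,|C|\,\big(2(n+1)Z^2+1\big).
$$

The size bound follows, and enumeration followed by sorting gives the time bound. $\square$

### 3.2 Minimum cost for a given level

Let $F_0(0)=0$ and $F_0(X)=\infty$ for $X\ne0$. Note that $0\in\Omega$. For $t=1,\dots,n$ and $Y\in\Omega$, compute

$$
F_t(Y)=h_t(Y-D_t)+\min_{X\in\Omega}\big\{F_{t-1}(X)+p_t(Y-X)\big\}. \tag{4}
$$

Then $F_t(Y)$ is the least cost of periods $1,\dots,t$ over plans whose levels lie in $\Omega$ and end at $Y$. By Lemma 3.1, $\min_YF_n(Y)$ is the optimal value of (1). Stored minimizers give an optimal plan.

Direct evaluation of (4) takes $O(N^2)$ operations per period. For the usual freight tariffs this can be made nearly linear. We call costs of the form (2) *$\ell$-simple* if each $q_t$ has at most $\ell$ breakpoints and each $\phi_{ti}$ is piecewise linear with at most $\ell$ pieces per cycle. Jumps and infinite pieces are allowed, and $q_t$ need not be piecewise linear.

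**Lemma 3.2** *For fixed $k$ and $\ell$-simple costs, all values $F_t(Y)$ of one period can be computed with $O(\ell^{k+1}N\log^{k+1}N)$ operations.*

**Proof.** View $Y$ as a row and $X$ as a column, and delete the columns with $F_{t-1}(X)=\infty$. Put $r_0(Y)=Y$, and $r_i(Y)=Y\bmod w_{ti}$ for $i\ge1$. Then

$$
\phi_{ti}(Y-X)=\phi_{ti}\big(r_i(Y)-r_i(X)\big),\qquad r_i(Y)-r_i(X)\in(-w_{ti},w_{ti}).
$$

Partition the set where $q_t$ is finite into $O(\ell)$ intervals, possibly single points, on which $q_t$ is concave. Likewise, partition the part of $(-w_{ti},w_{ti})$ where $\phi_{ti}$ is finite into $O(\ell)$ intervals on which $\phi_{ti}$ is affine. There are $O(\ell^{k+1})$ ways to choose one interval $I_i$ from each partition. For each choice, it suffices to find the row minima over the pairs satisfying

$$
r_i(Y)-r_i(X)\in I_i,\qquad i=0,\dots,k. \tag{5}
$$

We split these pairs into products of a row set and a column set, as in a range tree (Bentley, 1980). Consider one condition in (5), and sort the columns by $r_i$. The columns compatible with a given row form a range, which is found by binary search and is a disjoint union of $O(\log N)$ dyadic ranges. For each dyadic range, form the product of its columns with the rows that use it. Every row and every column occurs in $O(\log N)$ products.

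Repeat this inside each nonempty product with the next condition. Treat $i=0$ last, with the rows sorted as well. In $O(N\log^{k+1}N)$ operations we obtain products that partition the pairs (5). Their rows and columns are sorted by value, and the total number of rows and columns in them is $O(N\log^{k+1}N)$.

Within one product, the periodic terms are affine in $r_i(Y)-r_i(X)$. The quantity minimized in (4) is therefore a row term plus a column term plus $q_t(Y-X)$. For rows $Y<Y'$ and columns $X>X'$, concavity on $I_0$ gives

$$
q_t(Y-X)+q_t(Y'-X')\le q_t(Y-X')+q_t(Y'-X).
$$

So the product is a finite Monge matrix when its rows are increasing and its columns are decreasing. All row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations and entry evaluations (Aggarwal et al., 1987). Summing over the products and the choices of intervals proves the lemma. $\square$

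### 3.3 Time complexity

**Theorem 3.1** *Fix $k$ and $m$. An instance of (1) that satisfies (A1) and (A2) and has an optimal solution can be solved with $O(nN^2)$ operations, where $N$ is given by (3). For $\ell$-simple production costs, $O(\ell^{k+1}nN\log^{k+1}N)$ operations suffice. The first bound is polynomial in $n$, $K$ and $Z$. Neither bound depends on the magnitudes of the demands, the generators or the scales.*

**Proof.** Construct $\Omega$ by Lemma 3.1. Evaluate (4) for $t=1,\dots,n$, either directly or by Lemma 3.2. Correctness was shown in Section 3.2. $\square$

For rational data, the elements of $\Omega$ have polynomial encoding length, and each finite $F_t(Y)$ is a sum of at most $2n$ cost values. The algorithm is therefore also polynomial in the bit model when $Z$ is polynomially bounded and the costs have rational values computable in polynomial time.

### 3.4 Special cases

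**A fixed number of common breakpoints.** For $k=0$, $Z=1$ and $K=n+1$, we have $N=O(n^{m+1})$. The running time is $O(n^{m+2}\log n)$. Thus Theorem 3.1 contains the main theorem of Koca et al. (2014), and it matches the simpler of the algorithms of Papadopoulos (2026).

**Nested batch sizes.** Let $q_t$ have $m$ common positive breakpoints, let the holding costs be concave, and let

$$
p_t(x)=q_t(x)+\sum_{i=1}^kf_{ti}\lceil x/W_i\rceil,\qquad f_{ti}\ge0.
$$

Then $Z=1$ and $N=O(n^{(k+1)(m+2)-1})$. The problem is solved with

$$
O\big(n^{(k+1)(m+2)}\log^{k+1}n\big)
$$

operations. The breakpoints need not be multiples of any batch size. For example, a minimum order quantity, a capacity and a charge per truck can be handled together in $O(n^8\log^2n)$ time.

**Time-varying batch sizes and breakpoints.** In the previous case, period $t$ may use its own batch sizes $w_{ti}$, provided that they are polynomially bounded multiples of the $W_i$. Taking $k=1$ and $W_1=1$ shows that arbitrary integer batch sizes $w_t$ can be handled in time polynomial in $n$ and $\max_tw_t$, however large the demands and the $m$ breakpoints are. The breakpoints may also move within $G(Z)$. For instance, a growing capacity $b^1+tb^2$ is covered by $Z=n$.

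**General holding costs.** Any piecewise concave $h_t$ satisfies (A2) when $A_t$ contains its breakpoints, and these may vary arbitrarily over time. This covers backlogging, safety stocks and inventory bounds. Storage charges $f\lceil\max\{s,0\}/W_i\rceil$ with $f\ge0$ may be added when $0\in A_t$. The exponents above do not change as long as $K=O(n)$.

**Supplier selection.** Suppose that $p_t$ is the minimum of finitely many functions, each satisfying (A1) with the same scales, generators and $Z$. Fix the suppliers used by an optimal plan. A canonical solution of the resulting instance is optimal for the original one, and its levels lie in $\Omega$. Hence (4) remains exact.

## 4 A second source with convex costs

Koca et al. (2014) close by asking about production costs with a convex part, which may represent overloading. We treat the case where the convex piecewise linear cost belongs to a separate source, such as a subcontractor or a spot market. Its breakpoints are unrestricted, but the holding costs must be linear. The argument uses a threshold on marginal costs, as Geunes et al. (2006, 2009) do for pricing with a constant capacity.

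In this section $h_t(s)=\eta_ts$ for $s\ge0$, $h_t(s)=\infty$ for $s<0$, and $A_t=\{0\}$. We call period $t$ *linear* if $p_t(x)=c_tx$ on $[0,U_t]$ and $p_t(x)=\infty$ elsewhere, where $U_t>0$ is arbitrary.

A convex piecewise linear source available in period $t$ is modeled by inserting one linear period per piece just before $t$, with zero demand and zero holding rate. By convexity, a cheapest way to obtain a given amount from these periods fills the pieces in their natural order. An unbounded last piece satisfies (A1) as it stands. Below, $n$ includes the inserted periods.

**Theorem 4.1** *Suppose that holding costs are linear, backlogging is not allowed, and every period either is linear or satisfies (A1). Then the bounds of Theorem 3.1 hold with $K=(n+1)^2$.*

**Proof.** Consider a canonical solution. Rank the linear periods by increasing $\bar c_t=c_t+\sum_{j\ge t}\eta_j$, with later periods first in case of ties.

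Let $a$ be ranked before $b$, and suppose that $s_j>0$ for $\min\{a,b\}\le j<\max\{a,b\}$. We claim that

$$
x_a=U_a\quad\text{or}\quad x_b=0. \tag{6}
$$

Otherwise we can move a small amount $\varepsilon>0$ from $b$ to $a$. The cost changes by $\varepsilon(\bar c_a-\bar c_b)\le0$. If it does not decrease, then $a>b$ and $\sum_tX_t$ decreases. Either outcome is a contradiction.

For $\rho=0,\dots,n$, let $y^\rho_t=U_t$ if $t$ is a linear period of rank at most $\rho$, and let $y^\rho_t=0$ otherwise. Put $Y^\rho_t=y^\rho_1+\dots+y^\rho_t$.

Call a linear period fractional at scale $i$ if $\operatorname{dist}(x_t,\{0,U_t\})>\Delta_i$. Its cost is $0$-concave off $\{0,U_t\}$, so the proof of Theorem 2.1 applies with $z_{ti}=1$.

Fix $t$ and $i$, and choose $j$ and $J$ as in the proof of Theorem 2.2. An index with zero stock is a regeneration point at every scale. By moving $j$ toward $t$ if necessary, we may thus assume that the stock is positive at all indices strictly between $j$ and $t$.

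By (6), the linear periods of $J$, read in order of rank, consist of full periods, then at most one partially used period, then idle periods. The partially used period is not fractional, so its production is within $\Delta_i$ of zero or of its capacity. Hence there is a $\rho$ such that $|x_r-y^\rho_r|\le\Delta_i$ for every linear period $r\in J$. Summing over $J$ as before shows that $X_t$ is within $(n+1)\Delta_i$ of

$$
D_j+Y^\rho_t-Y^\rho_j+G(nZ)+L_i .
$$

Theorem 2.2 therefore holds for period $t$ with $\mathcal A$ replaced by

$$
\mathcal A_t=\{D_j+Y^\rho_t-Y^\rho_j:\ 0\le j,\rho\le n\}.
$$

This set has at most $(n+1)^2$ elements. Apply the construction of Section 3.1 separately for each $t$, and run (4) on the resulting sets. Lemma 3.2 does not need the row and column sets to coincide, and it applies to linear periods with $q_t=p_t$. $\square$

For $k=0$ and $Z=1$, this gives $O(n^{m+3}\log n)$ operations. Only the $m$ breakpoints of the first source enter the exponent.

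## 5 NP-hard cases

We now show that $m$ and $k$ cannot be left unbounded, that $Z$ cannot be given in binary, and that Theorem 4.1 does not extend to concave holding costs, unless P = NP. Part (a) is a direct consequence of Florian et al. (1980). Part (b) is in the spirit of Akbalik and Rapine (2013) and uses only two batch sizes.

**Theorem 5.1** *Problem (1) is NP-hard in each of the following cases.*

*(a) Assumptions (A1) and (A2) hold with $Z=1$, and either $k=0$ and $m$ is part of the input, or $m=0$ and $k$ is part of the input.*

*(b) Holding costs are linear, there is a common setup cost, and production must be a multiple of $W$ in odd periods and of $W+1$ in even periods. Here $k=1$, $m=0$, $W_1=1$ and $Z=W+1$.*

*(c) Every period either is linear or has positive breakpoints only in a common set $\{H,2H\}$, and holding costs are concave with at most two linear pieces.*

**Proof.** (a) Lot sizing with setup costs, linear holding costs and integer capacities $U_t$ is NP-hard (Florian et al., 1980). Taking the capacities as generators gives the first case.

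For the second case, take $W_i=2^{i-1}$ with $W_k\ge\max_tU_t$. At scale $0$, all breakpoints lie in $L_0=\mathbb Z$. At a scale $1\le i<k$, every interval $[x-\delta,x+\delta]$ with $\delta\ge W_i$ meets $L_i$, so (A1) is vacuous. At scale $k$, such an interval avoids $0$ only if $p_t(x)=\infty$.

(b) We reduce from SUBSET SUM with positive integers $a_1,\dots,a_r$ and target $T$. Let

$$
S=\sum_ia_i,\qquad f=rS+1,\qquad B=rf+rS,\qquad W=B+S.
$$

There are $n=2r+1$ periods, each with setup cost $f$. The nonzero demands are $d_{2i}=a_iW$ and $d_n=T$. The holding rate is $1$ in even periods, $B+1$ in period $n$, and $0$ otherwise. Backlogging is not allowed.

A plan of cost at most $B$ has at most $r$ setups, has $s_{2i}\le B<W$ for all $i$, and has $s_n=0$ because stocks are integers. Each pair of periods $\{2i-1,2i\}$ needs a setup. So each pair has exactly one, and period $n$ has none.

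If pair $i$ produces more than $a_i$ batches, then $s_{2i}\ge W$. If it produces fewer, then $s_{2i}\le B+a_i-1-W<0$. It therefore produces exactly $a_i$ batches, and $s_{2i}-s_{2i-2}$ is $0$ or $a_i$ according to the period used. Since $s_{2r}=T$, some subset sums to $T$. Conversely, such a subset gives a plan of cost at most $rf+rS=B$.

(c) We reduce from KNAPSACK in the following form. Given positive integers $a_i$ and $f_i$ for $i=1,\dots,r$, and positive integers $T$ and $B$, decide whether some set $I$ has $\sum_{i\in I}a_i\ge T$ and $\sum_{i\in I}f_i\le B$. Let

$$
S=\sum_ia_i,\quad\lambda=B+1,\quad\kappa=(\lambda+1)r+1,\quad B^*=r\lambda S+\kappa T+B,\quad H=B^*+S.
$$

Item $i$ is represented by four consecutive periods.

| Period | Production | Demand | Holding cost |
|---|---|---|---|
| 1 | $0$ or $H$, at no cost | $0$ | $\lambda\min\{s,S\}$ |
| 2 | $y_i\in[0,a_i]$, at unit cost $(\lambda+1)i$ | $0$ | $0$ |
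| 3 | $0$ at no cost, or $2H$ at cost $f_i$ | $H$ | $\lambda\min\{s,S\}$ |
| 4 | $0$ or $H$, at no cost | $H$ | $s$ |

A final period has demand $T$, no production and no holding cost. Backlogging is not allowed.

Put $\sigma_i=y_1+\dots+y_i\le S<H$. The stock after the fourth period of item $i$ is $\sigma_i$ plus a nonnegative multiple of $H$. In a plan of cost at most $B^*$, this multiple is zero. Periods 1, 3 and 4 of each item therefore produce either $(0,2H,0)$ or $(H,0,H)$. Let $I$ be the set of items of the first kind.

The holding cost of item $i$ is $\lambda S+\lambda\sigma_{i-1}+\sigma_i$, plus $\lambda y_i$ if $i\notin I$. Since $\lambda(r-i)+(r-i+1)+(\lambda+1)i=\kappa$, the total cost is

$$
r\lambda S+\kappa\sigma_r+\sum_{i\in I}f_i+\lambda\sum_{i\notin I}y_i .
$$

Feasibility requires $\sigma_r\ge T$. A cost of at most $B^*$ thus forces $\sum_{i\in I}f_i\le B$ and $\sum_{i\notin I}y_i<1$. By integrality, $\sum_{i\in I}a_i\ge T$. Conversely, given such a set $I$, choose $y$ supported on $I$ with $\sigma_r=T$. The resulting plan costs at most $B^*$. $\square$

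## 6 Conclusion

Polynomial solvability of LS-PC does not require few breakpoints, common breakpoints, or even few sums of breakpoints. It suffices that the costs be piecewise concave at a fixed number of nested scales, with breakpoints generated by a fixed number of values and with polynomially bounded coefficients and batch multiples. Under linear holding costs without backlogging, a convex piecewise linear second source with arbitrary breakpoints can be added.

Our results are theoretical, and the exponent grows with the product of the number of scales and the number of generators. It would be interesting to know whether this product is unavoidable, and whether the nearly linear evaluation in Lemma 3.2 extends to periodic terms with nonlinear concave pieces.
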